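\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{assumption}{\bf Assumption}[section]

\newcommand\bbi{\mathbb{I}}
\newcommand\bbr{\mathbb{R}}
\newcommand\bbu{\mathbb{U}}
\newcommand\calK{\mathcal{K}}
\newcommand\calZ{\mathcal{Z}}
\newcommand\rmd{\mathrm{d}}
\newcommand\rml{\mathrm{l}}
\newcommand\rmu{\mathrm{u}}
\newcommand\rmz{\mathrm{z}}
\newcommand\rmV{\mathrm{V}}
\newcommand\be{\bar{\varepsilon}}
\newcommand\cI{c_{\mathrm{IOSS}}}
\newcommand\norm[1]{\lVert #1\rVert}

\title{\LARGE \bf Continuity in linear data-driven MPC:\\
a short proof for polyhedral input constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

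\begin{document}
\maketitle

\begin{abstract}
In data-driven model predictive control (DD-MPC) of linear time-invariant systems, bounded output measurement noise acts like a small input disturbance on model-based MPC.
This continuity theorem is due to Berberich, K\"ohler, M\"uller, and Allg\"ower, whose proof uses auxiliary quadratic programs and a sensitivity analysis under a constraint qualification.
We give a short proof which adds two inequalities and completes two squares.
It uses only linear algebra and the Karush--Kuhn--Tucker conditions.
As in the original, we treat a scheme with terminal equality constraints and without output constraints, and the bound is uniform on sublevel sets of the nominal Lyapunov function.
The proof needs no constraint qualification, permits any polyhedral input set, and gives an explicit rate for all regularization exponents in $(0,2)$.
We also deduce practical stability of the multi-step closed loop for small noise, assuming persistently exciting data, an input set with the origin in its interior, and a horizon of at least twice the system order.
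\end{abstract}

\section{Introduction}
By the Fundamental Lemma of Willems et al.~\cite{willems}, the columns of a Hankel matrix built from one sufficiently rich experiment span all trajectories of a given length of a controllable linear time-invariant (LTI) system.
Data-driven model predictive control (DD-MPC) uses this matrix as its predictor~\cite{yangli,deepc}.
When the outputs are noisy, a slack variable and regularization terms are added, and closed-loop guarantees are known for several schemes of this kind~\cite{guarantees,bongard}, see~\cite{overview} for a survey.

A modular route to such guarantees was given by Berberich, K\"ohler, M\"uller, and Allg\"ower~\cite{source}, building on~\cite{part2}.
Their main result,~\cite[Theorem~IV.1]{source}, bounds the distance between the optimal inputs of the noisy and the noise-free problem by a $\calK_\infty$-function of the noise level.
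Practical stability then follows from inherent robustness of the noise-free scheme.
Their proof connects the two inputs through the minimizers of two intermediate problems, and one of the three resulting comparisons uses multi-parametric quadratic programming~\cite{bemporad} under a linear independence constraint qualification (LICQ).
Relaxing the LICQ is posed as an open direction in~\cite{source}.

In this paper, we prove the theorem by comparing the two problems directly.
The argument consists of two inequalities.
First, the noise-free optimizer provides a candidate for the noisy problem, which bounds the noisy optimal cost from above.
Second, a Lagrange multiplier of the noise-free problem bounds the distance of \emph{any} point from the noise-free optimizer in terms of its excess cost and its constraint violation.
When the two inequalities are added, the regularization terms absorb the constraint violation.
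We keep the setting of~\cite{source}, with terminal equality constraints and no output constraints, but assume less: the input set is any polyhedron, the two regularization exponents lie in $(0,2)$, and no LICQ is imposed.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:nominal} derives the multiplier inequality.
Section~\ref{sec:robust} contains the continuity theorem with its proof, the consequence for the closed loop, and a comparison with earlier work.
We close with a summary in Section~\ref{sec:conclusion}.

\subsubsection*{Notation}
The integers in $[a,b]$ and the nonnegative integers are denoted by $\bbi_{[a,b]}$ and $\bbi_{\geq0}$.
The symbol $\norm{\cdot}_2$ stands for the Euclidean norm and the induced matrix norm, and $\norm{x}_S^2=x^\top Sx$ for $S=S^\top\succeq0$.
Further, $M^\dagger$ is the Moore--Penrose inverse of $M$, and $\lambda_{\min}(Q,R)$ is the least eigenvalue occurring in $Q$ or $R$.
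For vectors, $v_+$ is the componentwise positive part, $(v,w)$ is the column obtained by stacking $v$ and $w$, and $u_{[a,b]}=(u_a,\dots,u_b)$.
The Hankel matrix $H_L(u)$ of $\{u_k\}_{k=0}^{N-1}$ has the columns $u_{[j,j+L-1]}$, $j\in\bbi_{[0,N-L]}$.
The class $\calK_\infty$ consists of the continuous increasing bijections of $[0,\infty)$.

\section{Preliminaries}\label{sec:prelim}
The plant is a controllable and observable LTI system
\begin{align}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{align}
where $x_k\in\bbr^n$, $u_k\in\bbr^m$, and $y_k\in\bbr^p$.
We fix one of its trajectories $\{u_k^\rmd,y_k^\rmd\}_{k=0}^{N-1}$ as the data.

\begin{definition}
The input $u^\rmd$ is called persistently exciting of order $L$ if $H_L(u^\rmd)$ has full row rank.
\end{definition}

The Fundamental Lemma reads as follows.
We need it only for the closed-loop results in Section~\ref{subsec:stab}.

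\begin{theorem}{\normalfont\cite{willems}}\label{thm:willems}
If $u^\rmd$ is persistently exciting of order $L+n$, then the input-output trajectories of~\eqref{eq:sys} of length $L$ are exactly the vectors $(H_L(u^\rmd)\alpha,H_L(y^\rmd)\alpha)$ with $\alpha\in\bbr^{N-L+1}$.
\end{theorem}

Initial conditions are expressed by the extended state
\begin{align*}
\xi_t\coloneqq(u_{[t-n,t-1]},y_{[t-n,t-1]}).
\end{align*}
All arguments below remain valid if $n$ is an upper bound on the system order.

\section{Data-driven MPC with noise-free data}\label{sec:nominal}
Fix weights $Q,R\succ0$ and a horizon $L\geq n$ with $L+n\leq N$.
A prediction is a vector $z=(u_{[-n,L-1]},y_{[-n,L-1]})$ with cost
\begin{align*}
\norm{z}_S^2\coloneqq\sum_{k=0}^{L-1}\ell(u_k,y_k),\quad
\ell(u_k,y_k)\coloneqq\norm{u_k}_R^2+\norm{y_k}_Q^2.
\end{align*}
Note that $S\succeq0$ puts no weight on the samples with $k<0$.
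Given an input set $\bbu\subseteq\bbr^m$, let $\calZ(\xi)$ be the set of all $z$ that meet the initial, input, and terminal constraints
\begin{subequations}\label{eq:Z}
\begin{align}
\label{eq:Z_init}&(u_{[-n,-1]},y_{[-n,-1]})=\xi,\\
\label{eq:Z_input}&u_k\in\bbu,\quad k\in\bbi_{[0,L-1]},\\
\label{eq:Z_term}&(u_k,y_k)=0,\quad k\in\bbi_{[L-n,L-1]}.
\end{align}
\end{subequations}
As in~\cite[Section~IV]{source}, there are no further output constraints.

\begin{assumption}\label{ass:poly}
The set $\bbu$ is a polyhedron, i.e., a finite intersection of closed half-spaces.
\end{assumption}

The nominal problem at time $t$ is~\cite[Problem~(4)]{source}
\begin{subequations}\label{eq:nom}
\begin{align}
\min_{z,\alpha}\;\;&\norm{z}_S^2\\
\text{s.t.}\;\;&z=H\alpha,\quad z\in\calZ(\xi_t),
\end{align}
\end{subequations}
where
\begin{align*}
H\coloneqq\begin{bmatrix}H_{L+n}(u^\rmd)\\H_{L+n}(y^\rmd)\end{bmatrix}.
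\end{align*}
Its optimal value is $J_L^*(\xi_t)$, with $J_L^*(\xi_t)=\infty$ in case of infeasibility.
The feasible $z$ form a polyhedron, and the cost is positive definite in the entries not fixed by~\eqref{eq:Z_init}.
Hence, a feasible problem has a unique optimal prediction $z^*=(\bar{u}^*(t),\bar{y}^*(t))$.

The Lyapunov function of~\cite{source} is
\begin{align*}
V(\xi)\coloneqq J_L^*(\xi)+\frac{1}{\cI}\norm{\xi}_P^2.
\end{align*}
Here, $P\succ0$ and $\cI>0$ are any pair for which the input-output-to-state stability (IOSS) inequality
\begin{align}\label{eq:ioss}
\norm{\xi_{t+1}}_P^2-\norm{\xi_t}_P^2\leq-\norm{\xi_t}_2^2+\cI\,\ell(u_t,y_t)
\end{align}
holds along the trajectories of~\eqref{eq:sys}.\footnote{One choice is $\norm{\xi_t}_P^2=\sum_{j=1}^n(n+1-j)\norm{(u_{t-j},y_{t-j})}_2^2$ and $\cI=n/\lambda_{\min}(Q,R)$.
The left-hand side of~\eqref{eq:ioss} then equals $n\norm{(u_t,y_t)}_2^2-\norm{\xi_t}_2^2$.}
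Since $P,Q,R\succ0$, there is a constant $c_\rmz>0$ with
\begin{align}\label{eq:zbound}
\norm{z^*}_2^2\leq\norm{\xi_t}_2^2+\frac{J_L^*(\xi_t)}{\lambda_{\min}(Q,R)}\leq c_\rmz V(\xi_t).
\end{align}

We use the Karush--Kuhn--Tucker (KKT) conditions in the following form~\cite[Sections~5.2.3 and~5.5.3]{boyd}.
If $z^*$ minimizes $\norm{z}_S^2$ subject to $Gz\leq b$, then there is a multiplier $\mu\geq0$ which vanishes on the inactive rows and satisfies $2Sz^*+G^\top\mu=0$.
No constraint qualification is needed for this, because the constraints are affine.

\begin{lemma}\label{lem:penalty}
For any matrices $G$ and $S\succeq0$, there exists $\kappa\geq0$ with the following property.
For every $b$, every minimizer $z^*$ of $\norm{z}_S^2$ subject to $Gz\leq b$, and every $z$, feasible or not,
\begin{align}\label{eq:penalty}
\norm{z-z^*}_S^2\leq{}&\norm{z}_S^2-\norm{z^*}_S^2\\\nonumber
&+\kappa\norm{z^*}_S\norm{(Gz-b)_+}_2.
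\end{align}
\end{lemma}
\begin{proof}
Choose a multiplier $\mu$ with minimal support $\mathcal{I}$.
The corresponding rows $G_{\mathcal{I}}$ of $G$ are linearly independent.
Otherwise, $G^\top\nu=0$ for some $\nu$ which is supported in $\mathcal{I}$ and has a positive entry, and $\mu-\tau\nu$ with $\tau=\min_{\nu_i>0}\mu_i/\nu_i$ is a multiplier with smaller support.
Thus, either $\mu=0$ or $\mu_{\mathcal{I}}=-2(G_{\mathcal{I}}^\top)^\dagger Sz^*$.
In both cases, $\norm{\mu}_2\leq\kappa\norm{z^*}_S$, where $\kappa$ is the maximum of $2\norm{(G_{\mathcal{J}}^\top)^\dagger S^{1/2}}_2$ over the finitely many nonempty row sets $\mathcal{J}$.
Since $\mu^\top Gz^*=\mu^\top b$ and $\mu\geq0$,
\begin{align*}
&\norm{z-z^*}_S^2-\norm{z}_S^2+\norm{z^*}_S^2=-2(Sz^*)^\top(z-z^*)\\
&\qquad=\mu^\top(Gz-b)\leq\norm{\mu}_2\norm{(Gz-b)_+}_2.\qedhere
\end{align*}
\end{proof}

The ingredients of Lemma~\ref{lem:penalty} are classical.
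The support reduction is Carath\'eodory's argument, and $\kappa$ is a constant of the type found in Hoffman's error bound~\cite{hoffman}.
That bounded multipliers yield an exact penalty is familiar in MPC from soft constraints~\cite{kerrigan}.

To apply the lemma to Problem~\eqref{eq:nom}, we replace $z=H\alpha$ by $\Pi z=0$ with the orthogonal projector $\Pi\coloneqq I-HH^\dagger$, and we write each equality as two inequalities.
By Assumption~\ref{ass:poly}, the constraints become $Gz\leq b(\xi_t)$, where $G$, and hence $\kappa$, does not depend on $\xi_t$.
A point $z\in\calZ(\xi_t)$ can only violate $\Pi z=0$, so that
\begin{align*}
\norm{(Gz-b(\xi_t))_+}_2=\norm{\Pi z}_2\leq\norm{z-H\alpha}_2
\end{align*}
for every $\alpha$.
Therefore, if Problem~\eqref{eq:nom} is feasible, then all $z\in\calZ(\xi_t)$ and all $\alpha$ satisfy
\begin{align}\label{eq:key}
\norm{z-z^*}_S^2\leq\norm{z}_S^2-\norm{z^*}_S^2+\kappa\norm{z^*}_S\norm{z-H\alpha}_2.
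\end{align}

\section{Data-driven MPC with noisy data}\label{sec:robust}
From now on, the controller only sees the outputs $\tilde{y}_k^\rmd=y_k^\rmd+\varepsilon_k^\rmd$ and $\tilde{y}_k=y_k+\varepsilon_k$.
The noise is arbitrary subject to $\norm{\varepsilon_k^\rmd}_2\leq\be$ and $\norm{\varepsilon_k}_2\leq\be$ for all $k$, where $\be>0$.
Section~\ref{subsec:cont} proves the continuity theorem, and Section~\ref{subsec:stab} applies it to the closed loop.

\subsection{Continuity of the optimal input}\label{subsec:cont}
Let $\tilde{H}$ and $\tilde{\xi}_t$ be defined like $H$ and $\xi_t$, but with the noisy outputs.
The robust problem at time $t$ is~\cite[Problem~(9)]{source}
\begin{subequations}\label{eq:rob}
\begin{align}
\min_{z,\alpha,\sigma}\;\;&\norm{z}_S^2+\lambda_\alpha\be^{\beta_\alpha}\norm{\alpha}_2^2+\lambda_\sigma\be^{-\beta_\sigma}\norm{\sigma}_2^2\\
\label{eq:rob_con}\text{s.t.}\;\;&z+(0,\sigma)=\tilde{H}\alpha,\quad z\in\calZ(\tilde{\xi}_t),
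\end{align}
\end{subequations}
where $\lambda_\alpha,\lambda_\sigma>0$ and the slack $\sigma\in\bbr^{p(L+n)}$ acts on the output part of $z$.
The input part of the optimal $z$ is denoted by $\hat{u}^*(t)$.

\begin{assumption}\label{ass:exp}
The exponents satisfy $\beta_\alpha,\beta_\sigma\in(0,2)$.
\end{assumption}

\begin{theorem}\label{thm:cont}
Let Assumptions~\ref{ass:poly} and~\ref{ass:exp} hold, and let $\overline{V}>0$.
There exists $c>0$ such that, for every $\be>0$, all noise bounded by $\be$, and every $\xi_t$ with $V(\xi_t)\leq\overline{V}$, Problem~\eqref{eq:rob} has a unique solution and
\begin{align}\label{eq:cont}
\norm{\hat{u}^*(t)-\bar{u}^*(t)}_2\leq\beta_\rmu(\be),
\end{align}
where $\beta_\rmu\in\calK_\infty$ is given by
\begin{align*}
\beta_\rmu(\be)\coloneqq c\sqrt{\be^{\beta_\alpha}+\be^{2-\beta_\alpha}+\be^{\beta_\sigma}+\be^{2-\beta_\sigma}}.
\end{align*}
\end{theorem}
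\begin{proof}
Abbreviate the two weights by $w_\alpha\coloneqq\lambda_\alpha\be^{\beta_\alpha}$ and $w_\sigma\coloneqq\lambda_\sigma\be^{-\beta_\sigma}$.
Collect the noise in $E\coloneqq H_{L+n}(\varepsilon^\rmd)$ and $e\coloneqq(\varepsilon_{[t-n,t-1]},0)\in\bbr^{p(L+n)}$.
Each of them consists of at most $N^2$ blocks of norm at most $\be$, so $\norm{E}_2\leq N\be$ and $\norm{e}_2\leq N\be$.

Subtracting $(0,e)$ from $z$ maps $\calZ(\tilde{\xi}_t)$ onto $\calZ(\xi_t)$ and changes neither the input nor the cost.
We may thus replace~\eqref{eq:rob_con} by
\begin{align}\label{eq:shifted}
z-H\alpha=(0,E\alpha-\sigma-e),\quad z\in\calZ(\xi_t).
\end{align}

\noindent\textbf{(i). Cost bound:}
Since $V(\xi_t)\leq\overline{V}$, the nominal optimizer $z^*$ exists.
The choice $z=z^*$, $\alpha=H^\dagger z^*$, $\sigma=E\alpha-e$ satisfies~\eqref{eq:shifted}.
By~\eqref{eq:zbound}, it obeys
\begin{align*}
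\norm{\alpha}_2\leq\rho\coloneqq\norm{H^\dagger}_2\sqrt{c_\rmz\overline{V}},\qquad
\norm{\sigma}_2\leq N(\rho+1)\be.
\end{align*}
In particular, the robust problem is feasible.
Its cost is positive definite in the variables not fixed by~\eqref{eq:Z_init}, so it has a unique solution $(\hat{z},\hat{\alpha},\hat{\sigma})$.
Comparing this solution with the candidate gives
\begin{align}\label{eq:first}
&\norm{\hat{z}}_S^2+w_\alpha\norm{\hat{\alpha}}_2^2+w_\sigma\norm{\hat{\sigma}}_2^2\\\nonumber
&\qquad\leq\norm{z^*}_S^2+\rho^2w_\alpha+N^2(\rho+1)^2\be^2w_\sigma.
\end{align}

\noindent\textbf{(ii). Distance bound:}
Let $\gamma\coloneqq\kappa\sqrt{\overline{V}}$, so that $\kappa\norm{z^*}_S\leq\gamma$.
Inserting $(\hat{z},\hat{\alpha})$ into~\eqref{eq:key} and using~\eqref{eq:shifted} gives
\begin{align}\label{eq:second}
\norm{\hat{z}-z^*}_S^2\leq{}&\norm{\hat{z}}_S^2-\norm{z^*}_S^2\\\nonumber
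&+\gamma\big(N\be\norm{\hat{\alpha}}_2+\norm{\hat{\sigma}}_2+N\be\big).
\end{align}

\noindent\textbf{(iii). Sum of the bounds:}
Add~\eqref{eq:first} and~\eqref{eq:second}.
The terms $\norm{\hat{z}}_S^2$ and $\norm{z^*}_S^2$ cancel.
Applying $as-ws^2\leq a^2/(4w)$ to $s=\norm{\hat{\alpha}}_2$ and to $s=\norm{\hat{\sigma}}_2$ leaves
\begin{align*}
\norm{\hat{z}-z^*}_S^2\leq{}&\rho^2w_\alpha+\frac{\gamma^2N^2\be^2}{4w_\alpha}+\frac{\gamma^2}{4w_\sigma}\\
&+N^2(\rho+1)^2\be^2w_\sigma+\gamma N\be.
\end{align*}
The first four terms are constant multiples of the four powers in $\beta_\rmu$, and the last one is covered by $2\be\leq\be^{\beta_\alpha}+\be^{2-\beta_\alpha}$.
As $\hat{z}$ and $z^*$ agree for $k<0$, the left-hand side is at least $\lambda_{\min}(R)\norm{\hat{u}^*(t)-\bar{u}^*(t)}_2^2$.
This proves~\eqref{eq:cont}.
\end{proof}

Theorem~\ref{thm:cont} contains~\cite[Theorem~IV.1]{source}.
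That result assumes a compact convex polytope $\bbu$ and positive exponents with $\beta_\alpha+\beta_\sigma<2$, which imply Assumptions~\ref{ass:poly} and~\ref{ass:exp}.
Its remaining hypotheses, persistence of excitation and the LICQ, were not used above.
The former is still needed to identify Problem~\eqref{eq:nom} with model-based MPC, whereas the latter can be dropped altogether.
Assumption~\ref{ass:exp} also admits the scaling $\beta_\alpha=\beta_\sigma=1$ used in~\cite{bongard}, which $\beta_\alpha+\beta_\sigma<2$ excludes.

The shorter proof loses nothing in the rate.
For $\be\to0$, the estimates in~\cite[Appendix]{source} give a bound of order $\be^r$ with
\begin{align*}
r=\min\big\{\tfrac{\beta_\alpha}{2},\tfrac{\beta_\sigma}{2},\tfrac{2-\beta_\alpha-\beta_\sigma}{4}\big\}\leq\tfrac14.
\end{align*}
The exponent in Theorem~\ref{thm:cont} is $\frac12\min\{\beta_\alpha,\beta_\sigma,2-\beta_\alpha,2-\beta_\sigma\}$.
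It is never smaller than $r$, and it equals $\frac12$ for $\beta_\alpha=\beta_\sigma=1$.
We do not claim that it is optimal.

\subsection{Closed-loop practical stability}\label{subsec:stab}
We now recover the closed-loop result~\cite[Corollary~IV.1]{source}.
It concerns the $n$-step scheme, which solves Problem~\eqref{eq:rob} at the times $t=ni$, $i\in\bbi_{\geq0}$, and applies $u_{[t,t+n-1]}=\hat{u}^*_{[0,n-1]}(t)$.
The following conditions are taken from~\cite{source}.

\begin{assumption}\label{ass:loop}
The input $u^\rmd$ is persistently exciting of order $L+2n$, the origin is an interior point of $\bbu$, and $L\geq2n$.
\end{assumption}

The next statement is the inherent robustness property of~\cite[Proposition~IV.1]{source}, written for a single iteration.
To keep the paper self-contained, we prove it in the appendix by the shift-and-deadbeat construction of~\cite{guarantees,source}.

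\begin{proposition}\label{prop:inherent}
Let Assumptions~\ref{ass:poly} and~\ref{ass:loop} hold, and let $\overline{V}>0$.
There exist $c_\rml,c_\rmu,c_\rmd,\bar{d}>0$ and $c_\rmV\in(0,1)$ such that the following holds.
If $V(\xi_t)\leq\overline{V}$ and System~\eqref{eq:sys} receives the input $u_{[t,t+n-1]}=\bar{u}^*_{[0,n-1]}(t)+d$ with $\norm{d}_2\leq\bar{d}$, then Problem~\eqref{eq:nom} is feasible at time $t+n$ and
\begin{align}
\label{eq:sandwich}c_\rml\norm{\xi_t}_2^2&\leq V(\xi_t)\leq c_\rmu\norm{\xi_t}_2^2,\\
\label{eq:decay}V(\xi_{t+n})&\leq c_\rmV V(\xi_t)+c_\rmd\norm{d}_2.
\end{align}
\end{proposition}

\begin{corollary}\label{cor:stab}
Let Assumptions~\ref{ass:poly},~\ref{ass:exp}, and~\ref{ass:loop} hold, and let $\overline{V}>0$.
There exist $\be_{\max}>0$, $c_\rmV\in(0,1)$, and $\beta_\rmV\in\calK_\infty$ such that, if $V(\xi_0)\leq\overline{V}$ and $0<\be\leq\be_{\max}$, then the $n$-step scheme is feasible at every $t=ni$, $i\in\bbi_{\geq0}$, and
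\begin{align}\label{eq:stab}
V(\xi_{t+n})\leq c_\rmV V(\xi_t)+\beta_\rmV(\be).
\end{align}
\end{corollary}
\begin{proof}
Set $\beta_\rmV\coloneqq c_\rmd\beta_\rmu$, and pick $\be_{\max}>0$ with $\beta_\rmu(\be_{\max})\leq\bar{d}$ and $\beta_\rmV(\be_{\max})\leq(1-c_\rmV)\overline{V}$.
Suppose that $V(\xi_t)\leq\overline{V}$.
By Theorem~\ref{thm:cont}, Problem~\eqref{eq:rob} is feasible, and the applied input differs from the nominal one by some $d$ with $\norm{d}_2\leq\beta_\rmu(\be)\leq\bar{d}$.
Now~\eqref{eq:decay} yields~\eqref{eq:stab}, and hence $V(\xi_{t+n})\leq\overline{V}$.
The claim follows by induction on $i$.
\end{proof}

Iterating~\eqref{eq:stab} and using~\eqref{eq:sandwich}, we obtain practical exponential stability in the form
\begin{align*}
\norm{\xi_{ni}}_2^2\leq\frac{c_\rmu}{c_\rml}c_\rmV^i\norm{\xi_0}_2^2+\frac{\beta_\rmV(\be)}{c_\rml(1-c_\rmV)}.
\end{align*}
As in~\cite{source}, the constants depend on the plant and on the noise-free data, neither of which is known to the controller.

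The closest earlier proofs are those of~\cite[Theorem~IV.1]{source} and~\cite[Proposition~1]{part2}.
The candidate in Part~(i) of our proof comes from these works, and so does the idea of combining continuity with inherent robustness.
The difference lies in what follows the cost bound.
In~\cite{source}, the slack and the noise are frozen into an auxiliary problem, whose minimizer is compared with the robust one by strong convexity.
The frozen perturbation is then removed by multi-parametric sensitivity analysis.
Finally, the regularization of $\alpha$ is removed through a chain of equivalent quadratic programs.
Here, these three comparisons are replaced by one application of Lemma~\ref{lem:penalty}.
This is possible because the lemma accepts infeasible points, so the robust optimizer can be inserted as it is.

Among more recent works, the continuity analysis in~\cite{yang2026} also introduces an auxiliary problem and assumes an LICQ.
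It allows ellipsoidal input and terminal sets, which our argument does not cover.
In~\cite{fast}, a soft-constrained scheme is shown to depend Lipschitz continuously on the measured window for fixed weights, and to approach its hard-constrained counterpart for fixed data and a fixed regularization of $\alpha$.
In Theorem~\ref{thm:cont}, by contrast, the measured data and both weights vary with the noise.
Exact penalties have also been used in data-driven control to relate direct and indirect formulations~\cite{bridging}.

\section{Conclusion}\label{sec:conclusion}
We gave a short proof that the optimal input of robust DD-MPC tends to the nominal one as the noise level vanishes, uniformly on sublevel sets of the nominal Lyapunov function.
It applies to LTI systems with polyhedral input constraints, terminal equality constraints, no further output constraints, and regularization exponents in $(0,2)$.
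The proof adds a cost bound to a multiplier inequality.
It needs neither intermediate optimization problems nor a sensitivity theorem, and it removes the LICQ from both the continuity theorem and the stability result of~\cite{source}.

\section*{Appendix: Proof of Proposition~\ref{prop:inherent}}
\begin{proof}
\textbf{(i). Bounds on $V$:}
The lower bound in~\eqref{eq:sandwich} holds with $c_\rml=\lambda_{\min}(P)/\cI$.
For the upper bound, apply~\eqref{eq:penalty} to Problem~\eqref{eq:nom} with $z=0$.
Since $0\in\bbu$, this point can only violate~\eqref{eq:Z_init}, and we get
\begin{align*}
2\norm{z^*}_S^2\leq\kappa\norm{z^*}_S\norm{\xi_t}_2.
\end{align*}
Thus $J_L^*(\xi_t)\leq\frac{\kappa^2}{4}\norm{\xi_t}_2^2$, and we can take $c_\rmu=\frac{\kappa^2}{4}+\lambda_{\max}(P)/\cI$.

\noindent\textbf{(ii). Feasibility at time $t+n$:}
By Theorem~\ref{thm:willems}, $z^*$ is a trajectory of~\eqref{eq:sys}.
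By observability,~\eqref{eq:Z_init} forces its state at $k=0$ to be $x_t$, and~\eqref{eq:Z_term} forces its state to vanish from $k=L-n$ on.
It therefore remains a trajectory when extended by zeros up to $k=L+n-1$.

Let $\{\delta u_k,\delta y_k\}_{k=0}^{L+n-1}$ be the trajectory of~\eqref{eq:sys} with zero initial state and the following input.
On $\bbi_{[0,n-1]}$, it equals $d$.
On $\bbi_{[L-n,L-1]}$, it is the input of least norm that steers the state to zero at $k=L$, which exists by controllability.
At all other times, it is zero.
The two windows are disjoint because $L\geq2n$.
This trajectory depends linearly on $d$, and $0$ is an interior point of $\bbu$.
Hence, there are $c_1,\bar{d}>0$, independent of $\xi_t$, such that $\norm{d}_2\leq\bar{d}$ implies
\begin{align*}
\sum_{k=0}^{L+n-1}\ell(\delta u_k,\delta y_k)\leq c_1^2\norm{d}_2^2,\qquad
\delta u_k\in\bbu\;\text{ for all }k.
\end{align*}

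Let $\{u_k',y_k'\}_{k=0}^{L+n-1}$ be the sum of the two trajectories.
Its first $n$ samples are those of the plant, so they form $\xi_{t+n}$, and its last $n$ samples vanish.
Moreover, $u_k'=\bar{u}_k^*(t)\in\bbu$ for $n\leq k<L-n$, and $u_k'=\delta u_k\in\bbu$ for $k\geq L-n$.
After shifting the index by $n$, the sum thus belongs to $\calZ(\xi_{t+n})$.
It lies in the image of $H$ by Theorem~\ref{thm:willems}, so it is feasible for Problem~\eqref{eq:nom} at time $t+n$.

\noindent\textbf{(iii). Decrease of $V$:}
This candidate and the triangle inequality give
\begin{align*}
&J_L^*(\xi_{t+n})+\sum_{k=0}^{n-1}\ell(u_{t+k},y_{t+k})\leq\sum_{k=0}^{L+n-1}\ell(u_k',y_k')\\
&\qquad\leq\Big(\sqrt{J_L^*(\xi_t)}+c_1\norm{d}_2\Big)^2\leq J_L^*(\xi_t)+c_\rmd\norm{d}_2,
\end{align*}
where $c_\rmd\coloneqq2c_1\sqrt{\overline{V}}+c_1^2\bar{d}$.
Sum~\eqref{eq:ioss} over the times $t,\dots,t+n-1$, divide by $\cI$, and add the result.
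The stage costs cancel, and we obtain
\begin{align*}
V(\xi_{t+n})\leq V(\xi_t)-\frac{1}{\cI}\norm{\xi_t}_2^2+c_\rmd\norm{d}_2.
\end{align*}
By~\eqref{eq:sandwich}, this yields~\eqref{eq:decay} with $c_\rmV\coloneqq\max\{\frac12,1-\frac{1}{\cI c_\rmu}\}$.
\end{proof}

\end{document}
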